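\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\uL}{\underline\Lambda}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\EE}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries Limits of Static Slow-State Feedback for a\\ Heterodirectional Bradytachic (1D, 2D) PDE Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow transport PDE coupled with a fast two-dimensional PDE was recently stabilized by Krstic, with a static feedback of the slow state, for all time-scale ratios below a threshold that is doubly exponentially small in the coupling. We determine how far any such feedback can raise the threshold, for plants with unit axial coefficient whose reduced Volterra kernel is a constant $g$. As $g\to\infty$, the best threshold over all gains is asymptotic to $16\sqrt\pi\,g^{3/4}e^{-2\sqrt g}$. The true threshold of the backstepping gain is asymptotically one quarter of this, and an explicit family of gains approaches the optimum. Tuning the gain to a nonzero ratio does not restore robustness: on any compact range of ratios below one, the ratios that a single gain stabilizes lie in an interval exponentially short in $\sqrt g$. For general plants with reduced kernel bounded by $G$, backstepping is shown to work up to an explicit algebraic factor times $e^{-2\sqrt G}$, and no choice of gain improves the exponent in the worst case.
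\end{abstract}

\section{Introduction}

\subsection{Open problem: how much separation is necessary}
Krstic \cite{Krstic2026} studies the pair
\begin{align}
 u_t&=u_x+\int_0^Dc(x,z)v(x,z,t)\,dz,\label{eq:u}\\
 \delta v_t+\Lambda(x)v_x+\nu(x,z)v_z-\varepsilon v_{zz}
 &=d(x,z)v+b(x,z)u\nonumber\\
 &\quad+\int_0^D\Theta(x,z,z')v(x,z',t)\,dz',\label{eq:v}
\end{align}
on $0<x<1$, $0<z<D$, with the input $u(1,t)=U(t)$. At $\delta=0$ the fast state can be eliminated, which leaves
\begin{equation}
 u_t=u_x+\int_0^xf(x,\xi)u(\xi,t)\,d\xi .\label{eq:red}
\end{equation}
Backstepping \cite{KS2008} for \eqref{eq:red} gives a feedback of the form
\begin{equation}
 U(t)=\int_0^1K(\xi)u(\xi,t)\,d\xi ,\label{eq:U}
\end{equation}
and \cite[Theorem 1]{Krstic2026} proves that it stabilizes the full pair for all $\delta$ below an explicit threshold. This feedback needs neither a measurement of $v$ nor the value of $\delta$. The certified threshold, however, can be below $\exp(-e^g)$ for a kernel of size $g$ (Section~\ref{sec:ex}). That could be a defect of the Lyapunov analysis, of the backstepping gain, or of every feedback of the form \eqref{eq:U}. We separate these three effects.

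Earlier singular perturbation results, such as \cite{VK2006} for backstepping and \cite{TPG2015,AMM2023} for hyperbolic systems, give stability for sufficiently small parameters. Feedback for hyperbolic systems can be fragile to delays and to errors in the speeds \cite{Auriol2018,BCH2022}, and sufficient robustness conditions for filtered designs are given in \cite{MBA2026}. These works analyze given systems or particular families of controllers.

The closest impossibility results are of two kinds. Bastin and Coron \cite[Section 5.6]{BC2016} exhibit a $2\times2$ system that no proportional boundary feedback stabilizes on a long interval, and Huang, Wang and Zhou \cite{HWZ2023} find the exact critical length. There the gain is one number. Here it is an arbitrary function, and some gain always works for small $\delta$. For rational plants, the achievable gain margin \cite{Tannenbaum1980} and delay margin \cite{MM2007} are bounded over all linear time-invariant controllers in terms of the unstable poles and zeros. Here the parameter changes a transport speed inside the plant, and so moves the poles themselves. We know of no earlier upper bound on the time-scale ratio of this pair that holds for all gains in \eqref{eq:U}.

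\subsection{Solution idea}
Let $\chi_\delta$ be the characteristic function of the closed loop. If it has no zeros in the right half-plane, then
\begin{equation}
 |\chi_\delta(-s)|\le e^{-(1-\delta)s}\chi_\delta(s),\qquad s\ge0 .\label{eq:idea}
\end{equation}
This is a classical inequality of Hermite--Biehler type \cite{Levin}. It replaces stability by conditions that are convex in $K$.

For a constant kernel $f\equiv g$, we then eliminate $K$. The function $\chi_{\delta_2}$ is an explicit integral transform of $\chi_{\delta_1}$ on a real interval, and the transform does not depend on the gain. It carries a fraction of order $\delta_2-\delta_1$ of the large values at the right end of the interval to the left end. By \eqref{eq:idea}, only an exponentially small fraction is allowed there. The argument involves no expansion in $\delta$ and no bound on $K$.

The constant so obtained is approached by adding a distributed term to the boundary condition of the backstepping target. That term reshapes the frequency response and centers the stability interval away from $\delta=0$.

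\paragraph{Contributions.}
The first two items concern plants with $\Lambda\equiv1$ and $f\equiv g$. Such plants exist for every $\varepsilon\ge0$.
\begin{itemize}
\item Two ratios in $[0,\bar\delta]$, $\bar\delta<1$, that are stabilized by the same gain are exponentially close in $\sqrt g$ (Theorem~\ref{thm:limit}).
\item The optimal threshold and the backstepping threshold are found asymptotically as $g\to\infty$, constants included. Their ratio tends to four (Theorem~\ref{thm:attain} and Corollary~\ref{cor:four}).
\item For every plant of \cite{Krstic2026}, the doubly exponential certificate is replaced by one with exponent $-2\sqrt{\max|f|}$ (Theorem~\ref{thm:gen}). By the second item, this exponent is optimal in the worst case.
\end{itemize}

\paragraph{Terminology.}
As in \cite{Krstic2026}, \emph{bradytachic} means that one subsystem is slow and the other fast. A \emph{gain} is any real $K\in L^2(0,1)$.

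\paragraph{Notation.}
We write $H=L^2(0,D)$, and $\|\cdot\|$ for the norm of $L^2(0,1)$. The semicircle law on $[-2,2]$ is $d\mu(t)=\frac1{2\pi}\sqrt{4-t^2}\,dt$, which equals $\frac2\pi\sin^2\alpha\,d\alpha$ for $t=2\cos\alpha$. With $I_1$ the modified Bessel function,
\begin{equation}
 E(a):=\int_{-2}^2e^{at}\,d\mu(t)=\frac{I_1(2a)}a\sim\frac{e^{2a}}{2\sqrt\pi\,a^{3/2}}
 \qquad(a\to\infty).\label{eq:E}
\end{equation}
The symbol $\sim$ means that the ratio tends to one. The positive constants $C$ and $c_0$ may change from line to line.

\section{Problem Formulation}
The boundary conditions of \eqref{eq:v} are $v=0$ at $x=0$, $\nu v-\varepsilon v_z=0$ at $z=0$, and, if $\varepsilon>0$, $v_z=0$ at $z=D$. We keep the hypotheses of \cite{Krstic2026}.

\begin{assumption}\label{as}
The speeds $\Lambda$ and $\nu$ are $C^1$ and positive on the closed domain, with $\uL:=\min\Lambda$. The coefficient $b$ is $C^1$, and is $C^2$ in $z$ uniformly in $x$. The coefficients $c,d,\Theta$ are continuous, and $0\le\varepsilon\le\bar\varepsilon$.
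\end{assumption}

For each gain and each $\delta>0$, the closed loop defines a $C_0$-semigroup on $L^2(0,1)\times L^2((0,1)\times(0,D))$. This is \cite[Lemma 9]{Krstic2026}, whose proof uses only that $U$ is a bounded functional of $u$. Define
\begin{gather*}
 \Delta(K):=\sup\{\Delta\ge0:\text{ the closed loop is exponentially stable for all }0<\delta<\Delta\},\\
 \Delta_{\rm opt}:=\sup_K\Delta(K).
\end{gather*}
No uniformity in $\delta$ of the decay rate or overshoot is required. Thus $\Delta_{\rm opt}$ bounds the threshold in any version of \cite[Theorem 1]{Krstic2026}, whatever gain and method of proof it uses.

\section{Reduced Model and Characteristic Function}\label{sec:red}
Let $\Phi(x,\xi)\in\mathcal L(H)$ be the solution operator, from $\xi$ to $x$, of \eqref{eq:v} with $\delta=0$ and $u=0$. The kernel in \eqref{eq:red} and its Volterra operator are
\[
 f(x,\xi)=\frac{\langle c(x,\cdot),\Phi(x,\xi)b(\xi,\cdot)\rangle_H}{\Lambda(\xi)},
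 \qquad(\FF h)(x)=\int_0^xf(x,\xi)h(\xi)\,d\xi .
\]
We use three facts from \cite{Krstic2026}. First, $\Phi$ and $f$ are bounded uniformly in $\varepsilon$, and $f$ is continuous (Lemma 6 there). Second, by Lemma 2 there,
\begin{equation}
 \|\FF h'\|\le N\sup|h|,\qquad h\in H^1(0,1),\label{eq:N}
\end{equation}
where $N=M_C(A_P+B_P)$, in the notation of that paper, is explicit in the plant data and uniform in $\varepsilon\le\bar\varepsilon$. Third (Lemma 7 and Section 5.1 there), the problem
\begin{equation}
 k_x+k_\xi=\int_\xi^xk(x,y)f(y,\xi)\,dy-f(x,\xi),\qquad k(x,0)=0,\label{eq:k}
\end{equation}
has a unique continuous solution, and $(\TT h)(x)=h(x)-\int_0^xk(x,\xi)h(\xi)\,d\xi$ satisfies
\begin{equation}
 \TT(h'+\FF h)=(\TT h)',\qquad h\in H^1(0,1).\label{eq:T}
\end{equation}
The backstepping gain is $K_0:=k(1,\cdot)$.

Put $\tau(x)=\int_0^xd\xi/\Lambda(\xi)$ and $\FF_{\delta s}h=e^{-\delta s\tau}\FF(e^{\delta s\tau}h)$. For $\delta\ge0$ and $s\in\mathbb C$, define $\phi$ and the characteristic function $\chi_\delta$ by
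\begin{equation}
 \phi'=s\phi-\FF_{\delta s}\phi,\quad\phi(0)=1,
 \qquad\chi_\delta(s):=\phi(1)-\int_0^1K(\xi)\phi(\xi)\,d\xi .\label{eq:chi}
\end{equation}
The function $\chi_\delta$ is entire and real on $\mathbb R$. Moreover, $e^{-s}\chi_\delta(s)$ is bounded on $\Re s\ge0$ and tends to $1$ as $s\to+\infty$. Each zero $s$ gives a closed-loop solution proportional to $e^{st}$, and for $\delta>0$ the closed loop is exponentially stable if
\begin{equation}
 \inf_{\Re s\ge0}|e^{-s}\chi_\delta(s)|>0 .\label{eq:crit}
\end{equation}
These facts are proved in Lemma~\ref{lem:spec} in the appendix. We call $\delta\ge0$ \emph{admissible} for $K$ if $\chi_\delta$ has no zero with $\Re s>0$. At a ratio that is not admissible, some solution grows exponentially.

We call the plant \emph{uniform with coupling $g>0$} if it satisfies Assumption~\ref{as} and
\[
 \Lambda\equiv1,\qquad f\equiv g .
\]
For such plants we write $a=\sqrt g$.

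\section{Main Results}

\begin{theorem}\label{thm:limit}
Fix $0<\bar\delta<1$. There is a constant $C$, depending only on $\bar\delta$, with the following property. If the plant is uniform with coupling $g\ge1$, and $0\le\delta_1<\delta_2\le\bar\delta$ are both admissible for some gain $K$, then
\begin{equation}
 \delta_2-\delta_1\le C\,g^{3/4}\exp\Big(-2\sqrt g\;\frac{1-\delta_2}{1+\delta_2}\Big).\label{eq:window}
\end{equation}
If moreover $\delta_1=0$, then
\begin{equation}
 \delta_2\le\big(16\sqrt\pi+o(1)\big)\,g^{3/4}e^{-2\sqrt g}\qquad(g\to\infty),\label{eq:sharp}
\end{equation}
where $o(1)$ depends only on $g$ and $\bar\delta$.
\end{theorem}

Thus a gain that stabilizes the reduced model leaves a growing mode at \emph{every} ratio between the right side of \eqref{eq:sharp} and $\bar\delta$.

To approach this bound, let $w=\TT u$ and replace the target condition $w(1,t)=0$ by $w(1,t)=-\int_0^1\ell(x)w(x,t)\,dx$, where, for $\beta\ge0$,
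\[
 \ell(x)=\beta a\big[\psi(ax)+\psi(a-ax)\big],\qquad\psi(y)=(1-2y)e^{-2y}.
\]
This is the feedback \eqref{eq:U} with the gain
\begin{equation}
 K_\beta(\xi)=k(1,\xi)-\ell(\xi)+\int_\xi^1\ell(x)k(x,\xi)\,dx .\label{eq:Kb}
\end{equation}

\begin{theorem}\label{thm:attain}
For uniform plants and each fixed $\beta\ge0$,
\[
 \Delta(K_\beta)\sim\frac{\beta+2}{\beta+8}\;16\sqrt\pi\,g^{3/4}e^{-2\sqrt g}\qquad(g\to\infty).
\]
\end{theorem}

\begin{corollary}\label{cor:four}
For uniform plants, as $g\to\infty$,
\[
 \Delta_{\rm opt}\sim16\sqrt\pi\,g^{3/4}e^{-2\sqrt g}\sim4\,\Delta(K_0).
\]
\end{corollary}

\begin{proof}
If $\Delta(K)>0$, all ratios in $(0,\Delta(K))$ are admissible. Since $\chi_\delta\to\chi_0\not\equiv0$ locally uniformly, Hurwitz's theorem shows that $0$ is admissible too. The upper bound follows from \eqref{eq:sharp} with $\bar\delta=1/2$. Theorem~\ref{thm:attain} gives the lower bound on taking $\beta$ large, and the last relation on taking $\beta=0$.
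\end{proof}

No plant in the general class has a worse exponent than the uniform ones.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as} hold, let $|f|\le G$ with $G>0$, and let $N$ be as in \eqref{eq:N}. Then
\begin{equation}
 \Delta(K_0)\ge\frac{\uL\,e^{-2\sqrt G}}{(1+\sqrt G)(1+2\sqrt G+2N)} .\label{eq:gen}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:limit} holds, with the same proof, if $K(\xi)\,d\xi$ in \eqref{eq:chi} is replaced by a finite real measure with no atom at $\xi=1$. Point measurements of the slow state, such as $u(0,t)$, therefore do not help.
\end{remark}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:p1}
The constants in Sections~\ref{sec:transfer} and \ref{sec:compare} depend only on $\bar\delta$.

\subsection{Normalization and a necessary condition for stability}
For a uniform plant put $r=(1+\delta)s/a$. Then \eqref{eq:chi} gives $\phi(x)=e^{-\delta sx}Y(ax,r)$, where
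\begin{equation}
 Y_y=rY-Z,\qquad Z_y=Y,\qquad Y(0)=1,\quad Z(0)=0 .\label{eq:Y}
\end{equation}
Since $\partial_y(|Y|^2+|Z|^2)=2(\Re r)|Y|^2$, we have
\begin{equation}
 |Y|,\ |Z|\le e^{y\max\{\Re r,0\}},\qquad y\ge0 .\label{eq:Yb}
\end{equation}
Writing $r=\zeta+1/\zeta$, we have $Y=(\zeta e^{\zeta y}-\zeta^{-1}e^{y/\zeta})/(\zeta-\zeta^{-1})$. Set
\[
 F(\omega)=e^{a\omega}-\int_0^1K(\xi)e^{a\omega\xi}\,d\xi,\qquad
 \omega_\delta(\zeta)=\frac{\zeta-\delta/\zeta}{1+\delta},\qquad
 \kappa=\frac{1-\delta}{1+\delta}.
\]
Then
\begin{equation}
 X_\delta(r):=\chi_\delta\Big(\frac{ar}{1+\delta}\Big)
 =\frac{\zeta F(\omega_\delta(\zeta))-\zeta^{-1}F(\omega_\delta(1/\zeta))}{\zeta-\zeta^{-1}} .\label{eq:X}
\end{equation}
The entire function $F$ does not depend on $\delta$. For $r=2\cos\theta$ it is evaluated at $\omega_\delta(e^{\pm i\theta})=\kappa\cos\theta\pm i\sin\theta$, on the boundary of the open ellipse $\EE_\delta$ with semiaxes $\kappa$ and $1$.

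\begin{lemma}[Reflection inequality]\label{lem:refl}
If $\delta\in[0,1)$ is admissible, then $X_\delta>0$ on $(0,\infty)$ and
\begin{equation}
 |X_\delta(t)|\le e^{-a\kappa(r-t)/2}X_\delta(r)\qquad\text{for }-r\le t\le r .\label{eq:refl}
\end{equation}
\end{lemma}

\begin{proof}
Positivity holds because $\chi_\delta$ has no positive zero and $e^{-s}\chi_\delta(s)\to1$. Fix $\sigma>0$ and put
\[
 M_+(s)=e^{-s}\chi_\delta(\sigma+s),\qquad M_-(s)=e^{-\delta s}\chi_\delta(\sigma-s).
\]
Both are bounded on $\Re s\ge0$. For $M_-$ this follows from \eqref{eq:Yb}. They have the same modulus on the imaginary axis, because $\chi_\delta$ is real.

The function $M_+$ is analytic and zero-free on the closed half-plane, and has a nonzero limit as $s\to+\infty$. Its canonical factorization \cite[Chapter II]{Garnett} therefore has no Blaschke, singular or exponential factor. So $M_+$ is outer, and $|M_-|\le|M_+|$ in the half-plane. For $s\ge0$ this reads
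\[
 |\chi_\delta(\sigma-s)|\le e^{-(1-\delta)s}\chi_\delta(\sigma+s).
\]
The inequality extends to $\sigma=0$ by continuity, and \eqref{eq:refl} is its rescaled form.
\end{proof}

\subsection{Elimination of the gain}
We now invert \eqref{eq:X}. Let $q=-\delta\in(-1,0]$ and $t=2\cos\alpha$, and define
\begin{align*}
 \Pi(\omega,t)&=\prod_{j\ge0}\prod_\pm\big(1-(1+\delta)q^je^{\pm i\alpha}\omega+q^{2j+1}e^{\pm2i\alpha}\big),\\
 W(t)&=\prod_{j\ge1}(1-q^j)^2\,|1-q^je^{2i\alpha}|^2>0 .
\end{align*}
The function $\Pi$ is analytic in $(\omega,t,\delta)$ and real for real arguments. Also $\Pi(-\omega,-t)=\Pi(\omega,t)$ and $W(-t)=W(t)$. At $\delta=0$ we have $\Pi=1-t\omega+\omega^2$ and $W=1$.

The theta function $\vartheta(\zeta)=\prod_{j\ge0}(1-q^j\zeta)(1-q^{j+1}/\zeta)$ has, for $q\ne0$, simple zeros at the integer powers of $q$. Rearranging its factors gives the standard identities \cite{GR}
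\begin{equation}
 \vartheta(q/\zeta)=\vartheta(\zeta),\qquad\vartheta(q\zeta)=\vartheta(1/\zeta)=-\vartheta(\zeta)/\zeta .\label{eq:theta}
\end{equation}
At $\omega=\omega_\delta(\zeta)$, the general factor of $\Pi$ equals $(1-q^j\zeta e^{\pm i\alpha})(1-q^{j+1}e^{\pm i\alpha}/\zeta)$. Hence
\begin{equation}
 \Pi(\omega_\delta(\zeta),t)=\vartheta(\zeta e^{i\alpha})\vartheta(\zeta e^{-i\alpha}),
 \qquad\Pi(\omega_\delta(1/\zeta),t)=\zeta^{-2}\,\Pi(\omega_\delta(\zeta),t).\label{eq:Pi}
\end{equation}
For $\delta>0$, the map $\omega_\delta$ takes the annulus $\delta<|\zeta|<1$ onto $\EE_\delta$. There each factor with $j\ge1$ has modulus at least $(1-\delta^j)^2$. Writing out the factors with $j=0$ gives, for $0\le\delta\le\bar\delta$ and $\omega\in\overline{\EE_\delta}$,
\begin{equation}
 |\Pi(\omega,t)|\ge c_0\,|\omega-\omega_\delta(e^{i\alpha})|\,|\omega-\omega_\delta(e^{-i\alpha})|,\qquad c_0=c_0(\bar\delta).\label{eq:Pilow}
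\end{equation}

\begin{lemma}[Inversion formula]\label{lem:inv}
For $0\le\delta<1$ and $\omega\in\EE_\delta$,
\begin{equation}
 F(\omega)=\int_{-2}^2\frac{W(t)X_\delta(t)}{\Pi(\omega,t)}\,d\mu(t).\label{eq:inv}
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $\delta>0$ and $\omega=\omega_\delta(\zeta_0)$, with $\delta<|\zeta_0|<1$ and $\zeta_0^2\ne q$. Consider
\[
 \Xi(\zeta)=\frac{\vartheta(\zeta^2)}{\vartheta(\zeta_0\zeta)\vartheta(\zeta_0/\zeta)},
 \qquad\Omega=F(\omega_\delta(\zeta))\,\Xi(\zeta)\,\frac{d\zeta}\zeta .
\]
By \eqref{eq:theta}, the substitution $\zeta\mapsto q/\zeta$ multiplies the numerator of $\Xi$ by $-\zeta^2/q$ and its denominator by $\zeta^2/q$. It preserves $\omega_\delta$ and changes the sign of $d\zeta/\zeta$. It therefore preserves $\Omega$.

The substitution exchanges the two oriented boundary circles of the annulus. It also exchanges $\zeta_0$ and $q/\zeta_0$, the only poles of $\Xi$ there. Hence $\frac1{2\pi i}\oint_{|\zeta|=1}\Omega$ equals the residue at $\zeta_0$, which is $F(\omega)\prod_{j\ge1}(1-q^j)^{-2}$.

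On $\zeta=e^{i\alpha}$, the denominator of $\Xi$ is $\Pi(\omega,t)$, and
\[
 \vartheta(e^{2i\alpha})=-2i\sin\alpha\;e^{i\alpha}\prod_{j\ge1}|1-q^je^{2i\alpha}|^2 .
\]
Adding the contributions of $\alpha$ and $-\alpha$ and using \eqref{eq:X} gives \eqref{eq:inv}.
\end{proof}

\subsection{Bounds on the transfer kernel}\label{sec:transfer}
Let $h=\delta_2-\delta_1$. Subscripts $1,2$ refer to $\delta_1,\delta_2$, so that $h/2\le\kappa_1-\kappa_2\le2h$. From now on $\Pi$ and $W$ are taken at $\delta_1$. For $r=2\cos\theta$ and $t=2\cos\alpha$, with $\theta,\alpha\in[0,\pi]$, put
\[
 \omega=\kappa_2\cos\theta+i\sin\theta,\qquad
 P(r,t)=\frac{W(t)}{\sin\theta}\,\Im\frac{e^{i\theta}}{\Pi(\omega,t)},
\]
extended by continuity to $r=\pm2$. If $r\ne0$, then $\omega\in\EE_{\delta_1}$. So \eqref{eq:X} and Lemma~\ref{lem:inv} give
\begin{equation}
 X_2(r)=\int_{-2}^2P(r,t)X_1(t)\,d\mu(t).\label{eq:transfer}
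\end{equation}
The kernel $P$ depends on neither $K$ nor $g$. The symmetries of $\Pi$ and $W$ give $P(-r,-t)=P(r,t)$.

\begin{lemma}[Size and sign of $P$]\label{lem:P}
Let $1\le r\le2$ and $0\le t\le2$.
\begin{enumerate}
\item[(i)] $|P(r,t)|\le Ch/(r-t)^2$, and $J(t):=\int_1^2|P(r,t)|\,d\mu(r)\le C$.
\item[(ii)] $P(-r,t)=-hB(r,t)$, where $B$ is jointly continuous in $(r,t)$ and $0\le\delta_1\le\delta_2\le\bar\delta$. Moreover $B(2,2)\ge c_0$, and $B(2,2)=1/4$ at $\delta_1=\delta_2=0$.
\item[(iii)] If $\delta_1=0$, then $\sup_{1\le t\le2}J(t)\le1+O(\sqrt{\delta_2})$ as $\delta_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The smooth function $\Im[e^{i\theta}\Pi(\bar\omega,t)]$ vanishes when $\sin\theta=0$. By \eqref{eq:Pi}, it also vanishes when $h=0$. Therefore
\begin{equation}
 P=\frac{hA}{|\Pi(\omega,t)|^2},\label{eq:A}
\end{equation}
with $A$ continuous on the compact set of all $(\theta,\alpha,\delta_1,\delta_2)$, including $h=0$.

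(i) Since $\cos\theta\ge1/2$, the point $\omega$ is at distance at least $c_0h$ from $\partial\EE_{\delta_1}$. It is within $2h$ of $\omega_{\delta_1}(e^{i\theta})$. Together these facts give
\[
 |\omega-\omega_{\delta_1}(e^{\pm i\alpha})|\ge c_0\big(h+|e^{i\theta}-e^{\pm i\alpha}|\big).
\]
Now $|e^{i\theta}-e^{i\alpha}||e^{i\theta}-e^{-i\alpha}|=|r-t|$ and $|e^{i\theta}-e^{-i\alpha}|\ge\sin\theta$. So \eqref{eq:Pilow} and \eqref{eq:A} yield the first bound, and also
\[
 |P|\sin^2\theta\le\frac{Ch}{(h+|\theta-\alpha|)^2}.
\]
Integrating in $\theta$ gives $J\le C$.

(ii) At the argument $-r$ we have $\Re\omega\le-\kappa_2/2$, while $\Re\omega_{\delta_1}(e^{\pm i\alpha})\ge0$. Continuity of $B$ follows from \eqref{eq:Pilow} and \eqref{eq:A}. With $R=1/\Pi(\cdot,2)$, letting $\theta\to\pi$ gives
\[
 P(-2,2)=W(2)R(-\kappa_2)\big[1-(\log R)'(-\kappa_2)\big].
\]
This vanishes at $h=0$, so $(\log R)'(-\kappa_1)=1$. Hence
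\[
 hB(2,2)=W(2)R(-\kappa_2)\int_{-\kappa_1}^{-\kappa_2}(\log R)''(\omega)\,d\omega .
\]
The function $\Pi(\cdot,2)$ is a product of squares of real affine functions, none of which vanishes on $[-\kappa_1,0]$. The first square is $(1+\delta_1)^2(\kappa_1-\omega)^2$. Each square contributes a nonnegative term to $(\log R)''$, so $(\log R)''\ge2/(\kappa_1-\omega)^2\ge1/2$ there. This proves $B(2,2)\ge c_0$. For $\delta_1=0$ we have $R=(1-\omega)^{-2}$, and the formula gives $B(2,2)\to\frac14\cdot2\cdot\frac12=\frac14$ as $h\to0$.

(iii) Here $\omega=e^{i\theta}-\eta r$ with $\eta=\delta_2/(1+\delta_2)$. Direct computation gives
\[
 P(r,t)=\frac{\eta r(t+\eta r)}{|1-t\omega+\omega^2|^2},\qquad-2\le r\le2 .
\]
For $1\le t\le2$, this is nonnegative when $r\ge0$ and is $O(\delta_2)$ when $r\le0$. Thus $J(t)\le\int_{-2}^2P(r,t)\,d\mu(r)+O(\delta_2)$. By the definition of $P$,
\[
 \int_{-2}^2P(r,t)\,d\mu(r)=\frac1{2\pi i}\oint_{|\zeta|=1}
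 \frac{1-\zeta^2}{1-t\omega_{\delta_2}(\zeta)+\omega_{\delta_2}(\zeta)^2}\,\frac{d\zeta}\zeta .
\]
The points $e^{\pm i\alpha}$ lie outside $\overline{\EE_{\delta_2}}$, so the contour may be moved to $|\zeta|=\sqrt{\delta_2}$. There $|\omega_{\delta_2}|\le2\sqrt{\delta_2}$, and the integral is $1+O(\sqrt{\delta_2})$.
\end{proof}

\subsection{Comparison of the two ratios}\label{sec:compare}
Let $\delta_1,\delta_2$ be admissible and put $a_j=a\kappa_j$, so that $a_1\ge a_2\ge c_0a$. The terms $o(1)$ below tend to zero as $a\to\infty$, uniformly in $K,\delta_1,\delta_2$.

Multiply $X_1$ and $X_2$ by one positive constant so that $d\varpi=X_1\,d\mu$ is a probability measure on $[0,2]$. Let $0<\epsilon\le1$. By \eqref{eq:refl}, $X_1(t)\le e^{-a_1\epsilon/4}X_1(t')$ whenever $0\le t\le2-\epsilon$ and $t'\ge2-\epsilon/2$. Consequently
\begin{equation}
 \varpi([0,2-\epsilon])\le\frac{e^{-a_1\epsilon/4}}{\mu([2-\epsilon/2,2])},
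 \qquad\int_0^2e^{-a_1t}\,d\varpi(t)\le Ce^{-a_1/4}.\label{eq:conc}
\end{equation}
So $\varpi$ concentrates at $t=2$, whatever the gain.

For $1\le r\le2$, Lemma~\ref{lem:refl} at $\delta_2$ and \eqref{eq:transfer} give
\begin{align*}
 0&\le X_2(r)+e^{a_2r}X_2(-r)\\
 &=\int_0^2\Big[(P-he^{a_2r}B)X_1(t)+(e^{a_2r}P-hB)X_1(-t)\Big]d\mu(t),
\end{align*}
with $P$ and $B$ evaluated at $(r,t)$. Lemma~\ref{lem:refl} at $\delta_1$ gives $|X_1(-t)|\le e^{-a_1t}X_1(t)$. Writing $\iint$ for integration over $[1,2]\times[0,2]$ against $d\mu(r)\,d\varpi(t)$, we obtain
\begin{equation}
 h\iint e^{a_2r}B\le\iint\big(1+e^{a_2r-a_1t}\big)|P|+h\iint e^{-a_1t}|B| .\label{eq:key}
\end{equation}

The measure $e^{a_2r}d\mu(r)/E(a_2)$ also concentrates at $2$. By the uniform continuity of $B$, the left side of \eqref{eq:key} is $hE(a_2)(B(2,2)+o(1))$. The last term is $o(1)$ by \eqref{eq:conc}.

Where $r\le t+a^{-2}$, we have $e^{a_2r-a_1t}\le e^{1/a}$. Where $r>t+a^{-2}$, Lemma~\ref{lem:P}(i) gives $|P|\le Cha^4$. By \eqref{eq:conc}, this second region contributes at most $Cha^4e^{-a_1/4}E(a_2)$ to $\iint e^{a_2r-a_1t}|P|$. Finally, $\iint|P|\le\sup_{[1,2]}J+o(1)$, by \eqref{eq:conc} and $J\le C$. Therefore
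\begin{equation}
 \big(B(2,2)-o(1)\big)\,hE(a_2)\le2\sup_{1\le t\le2}J(t)+o(1).\label{eq:final}
\end{equation}

For large $a$, Lemma~\ref{lem:P} now gives $hE(a_2)\le C$, which implies \eqref{eq:window} by \eqref{eq:E}. For bounded $a\ge1$, \eqref{eq:window} holds after enlarging $C$.

If $\delta_1=0$, then \eqref{eq:window} shows that $\delta_2$ is exponentially small in $a$. Hence $E(a_2)\sim E(a)$, $B(2,2)\to1/4$, and $\sup_{[1,2]}J\le1+o(1)$. So \eqref{eq:final} gives $\delta_2E(a)\le8+o(1)$, which is \eqref{eq:sharp}. \hfill$\square$

\section{Proof of Theorem \ref{thm:attain}}
Fix $\beta$ and write $E=E(a)$.

\subsection{Profile of the gain}
For $f\equiv g$ the kernel has a Bessel form known from \cite{KS2008}:
\[
 k(x,\xi)=-g\,\xi\,S\big(gx(x-\xi)\big),\qquad S(t)=\sum_{n\ge0}\frac{t^n}{n!\,(n+1)!}.
\]
One checks \eqref{eq:k} term by term, using
\[
 (\partial_x+\partial_\xi)\big[\xi x^n(x-\xi)^n\big]=n(n+1)\int_\xi^xy\,x^{n-1}(x-y)^{n-1}dy,\qquad n\ge1.
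\]
For $Q\in C^1[0,a]$ put $\|Q\|_*=a|Q(a)|+\int_0^a(1+y)(|Q|+|Q'|)\,dy$.

\begin{lemma}[Limit of the rescaled gain]\label{lem:gain}
Write $K_\beta(\xi)=-aE\,Q_a(a\xi)$. Then $\|Q_a-(1+\beta/8)ye^{-y}\|_*\to0$ as $a\to\infty$.
\end{lemma}

\begin{proof}
For $y,y'\ge0$ with $y+y'\le a$, let
\[
 \tilde k(y,y')=-\frac{k(1-y'/a,\,y/a)}{aE}=y\,\frac{S\big((a-y')(a-y'-y)\big)}{S(a^2)}.
\]
The functions $S(t^2)=E(t)$ and $S'(t^2)=I_2(2t)/t^2\sim E(t)/t$ are increasing for $t\ge0$. The square root of $(a-y')(a-y'-y)$ is at most $a-y'-y/2$, and differs from it by $O(1/a)$ for fixed $y,y'$. By \eqref{eq:E}, $\tilde k$ and $\partial_y\tilde k$ converge pointwise to $ye^{-y-2y'}$ and its $y$-derivative. Since $(1+a)/(1+a-t)\le1+t$ for $0\le t\le a$, both are bounded by $C(1+y+y')^4e^{-y-2y'}$.

By \eqref{eq:Kb},
\[
 Q_a(y)=\tilde k(y,0)+\frac{\ell(y/a)}{aE}+\beta\int_0^{a-y}\big[\psi(y')+\psi(a-y')\big]\tilde k(y,y')\,dy' .
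\]
The middle term and its derivative are exponentially small in $a$. So are $Q_a(a)$ and the value $\tilde k(y,a-y)=y/E$ that arises on differentiating the upper limit. The claim follows by dominated convergence, since $\int_0^\infty\psi(y')e^{-2y'}dy'=1/8$.
\end{proof}

\subsection{Asymptotic characteristic function}

\begin{lemma}[Uniform asymptotics in a strip]\label{lem:asym}
Fix $\gamma_1,\sigma_1>0$. Let $\delta=\gamma/E$ and $r=(1+\delta)s/a$. As $a\to\infty$, uniformly for $0<\gamma\le\gamma_1$ and $|\Re s|\le\sigma_1$,
\begin{equation}
 \chi_\delta(s)=e^sm(r)+\Gamma\,n(r)+o(1),\label{eq:asym}
\end{equation}
where
\[
 m(r)=1+\frac{\beta r}{(2+r)^2},\qquad n(r)=\frac r{(2-r)^2},\qquad\Gamma=\frac{\beta+8}4\,\gamma-\beta .
\]
\end{lemma}

\begin{proof}
Let $\eta=\delta/(1+\delta)$, so that $\delta s=a\eta r$. From $\phi=e^{-\delta sx}Y(ax,r)$ we get
\begin{equation}
 \chi_\delta(s)=\chi_0(ar)+(e^{-\delta s}-1)Y(a,r)+L[Q_a],\label{eq:split}
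\end{equation}
where $L[Q]=E\int_0^aQ(y)(e^{-\eta ry}-1)Y(y,r)\,dy$. By \eqref{eq:Yb}, $|Y|$ and $|Z|$ are at most $e^{2\sigma_1y/a}$.

By \eqref{eq:T}, $\TT$ maps $Y(ax,r)$ to $e^{arx}$. Since $\int_0^\infty\psi(y)e^{-ry}dy=r/(2+r)^2$,
\[
 \chi_0(ar)=e^{ar}+\int_0^1\ell(x)e^{arx}dx=e^{ar}m(r)-\beta n(r)+o(1).
\]
Next, \eqref{eq:Y} gives $rZ=Y-1+\int_0^yZ$ and $Y(a,r)-e^{ar}=-\int_0^ae^{r(a-y)}Z\,dy$. Hence $|r|\,|Y(a,r)-e^{ar}|\le Ca^2$. As $|e^{\pm\delta s}-1|\le C\eta a|r|$, the second term of \eqref{eq:split} is $e^s-e^{ar}+O(\eta a^3)$. Likewise $(e^{ar}-e^s)(m-1)=O(\eta a)$. The first two terms of \eqref{eq:split} thus sum to $e^sm-\beta n+o(1)$.

For the third term, put $p(y)=-\int_0^ye^{-\eta ry'}dy'$. On $[0,a]$ we have $|p|\le Cy$ and $|p'|\le C$. Then
\[
 L[Q]=\eta E\int_0^aQ\,p\,(Y_y+Z)\,dy,
\]
and integration by parts gives $|L[Q]|\le C\|Q\|_*$, uniformly in $r$. By Lemma~\ref{lem:gain}, we may replace $Q_a$ by $(1+\beta/8)ye^{-y}$. The same integration by parts shows that extending the integral to $(0,\infty)$ changes it by $o(1)$.

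The Laplace transform of $Y$ in $y$ is $1/(\lambda+\lambda^{-1}-r)$, whose derivative vanishes at $\lambda=1$. Hence
\[
 L[ye^{-y}]=E\,\frac{1-\lambda^{-2}}{(\lambda+\lambda^{-1}-r)^2}+o(1),\qquad\lambda=1+\eta r .
\]
The main term is $2\gamma n(r)+o(1)$ for bounded $r$. For large $|r|$, both it and $n(r)$ are $O(1/|r|)$, because $|1-\lambda^{-2}|\le C\eta|r|$ and $|\lambda+\lambda^{-1}-r|\ge|r|/2$. So $L[Q_a]=2\gamma(1+\beta/8)n(r)+o(1)$ uniformly, which proves \eqref{eq:asym}.
\end{proof}

\subsection{The threshold}
Let $\gamma_\beta=8(\beta+2)/(\beta+8)$. As $\gamma$ increases from $0$ to $\gamma_\beta$, the number $\Gamma$ increases from $-\beta$ to $\beta+4$. We have
\[
 m(r)=\frac{r^2+(\beta+4)r+4}{(r+2)^2}.
\]
So $m$ and $1/m$ are bounded on $\Re r\ge0$. On the imaginary axis, $|m|\ge1$ and $|n/m|\le1/(\beta+4)$.

Fix $\gamma_1<\gamma_\beta$. By Lemma~\ref{lem:asym}, there is $c_0>0$ such that, for large $a$ and all $0<\gamma\le\gamma_1$,
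\[
 \Big|\frac{e^{-s}\chi_\delta(s)}{m(r)}-1\Big|\le1-c_0\qquad(\Re s=0).
\]
The function inside the modulus is bounded and analytic on $\Re s\ge0$, so the inequality holds there too. This gives \eqref{eq:crit}, and hence $\Delta(K_\beta)\ge\gamma_1/E$.

Now fix $\gamma>\gamma_\beta$, and let $s_a$ be a point of $2\pi i\mathbb Z$ nearest to $2ia$. Since $m(2i)=(\beta+4)/4$ and $n(2i)=-1/4$, Lemma~\ref{lem:asym} gives
\[
 \chi_\delta(s_a+s)\longrightarrow\tfrac14\big[(\beta+4)e^s-\Gamma\big]
\]
locally uniformly. The limit has a positive zero. By Hurwitz's theorem, $\gamma/E$ is not admissible for large $a$. Therefore $E\,\Delta(K_\beta)\to\gamma_\beta$, and \eqref{eq:E} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:gen}}
Here the plant is general, $K=K_0$, and $a=\sqrt G$. The mode $\phi$ can grow like $e^{ax}$. The weight in the next lemma cancels that growth.

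\begin{lemma}[Weighted bound on the transformation]\label{lem:T}
For $h\in L^1(0,1)$,
\[
 \int_0^1|\TT h|\,dx\le e^{2a}\int_0^1e^{-ax}|h(x)|\,dx .
\]
\end{lemma}

\begin{proof}
By density, take $h\in H^1$ with $h(1)=0$. Let $u$ solve \eqref{eq:red} with $U=0$ and $u(\cdot,0)=h$. By \eqref{eq:T}, $w=\TT u$ satisfies $w_t=w_x$. Thus $u(0,t)=w(0,t)=(\TT h)(t)$ for $0\le t\le1$. The functional $V=\int_0^1e^{-ax}|u|\,dx$ obeys
\[
 \dot V\le-|u(0,t)|+aV+a^2\int_0^1e^{-ax}\!\int_0^x|u|\,d\xi\,dx\le-|u(0,t)|+2aV .
\]
Hence $\int_0^1e^{-2at}|u(0,t)|\,dt\le V(0)$.
\end{proof}

Let $\Re s=0$ and $\rho=(\FF_{\delta s}-\FF)\phi$. By \eqref{eq:T} and \eqref{eq:chi}, the function $w=\TT\phi$ satisfies $w'=sw-\TT\rho$, $w(0)=1$ and $w(1)=\chi_\delta(s)$. Lemma~\ref{lem:T} gives
\begin{equation}
 |e^{-s}\chi_\delta(s)-1|\le e^{2a}\int_0^1e^{-ax}|\rho|\,dx .\label{eq:sg}
\end{equation}

Put $p(x)=\int_0^xe^{\delta s\tau}\Lambda^{-1}d\xi$. Then $e^{\delta s\tau}=1+\delta sp$ and $|p|,|p'|\le1/\uL$. With $j=\FF_{\delta s}\phi$ we have $s\phi=\phi'+j$, and so
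\begin{align*}
 e^{\delta s\tau}\rho&=\delta\big[\FF(p\,s\phi)-p\,\FF(s\phi)\big]\\
 &=\delta\big[\FF\big((p\phi)'\big)-p\,\FF\phi'-\FF(p'\phi)+\FF(pj)-p\,\FF j\big].
\end{align*}
Lemma~\ref{lem:spec} gives $|\phi|\le e^{ax}$, hence $|j|\le ae^{ax}$. The last three terms in the bracket are therefore bounded together by $(a+2a^2)e^{ax}/\uL$.

For the first two terms, apply \eqref{eq:N} to a function continued as a constant beyond $x$. By causality of $\FF$, this gives $\int_0^x|\FF h'|\le N\sup_{[0,x]}|h|$. Altogether,
\[
 \int_0^x|\rho|\,d\xi\le\frac\delta{\uL}(1+2a+2N)\,e^{ax}.
\]
After an integration by parts, the right side of \eqref{eq:sg} is at most
\[
 \frac\delta{\uL}\,e^{2a}(1+a)(1+2a+2N).
\]
This is less than one when $\delta$ is below the right side of \eqref{eq:gen}. As $e^{-s}\chi_\delta-1$ is bounded and analytic, the bound extends to $\Re s\ge0$, and \eqref{eq:crit} follows. \hfill$\square$

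\section{Example: Uniform Plants}\label{sec:ex}
For pure transport, take
\[
 \varepsilon=0,\quad D=2,\quad\Lambda=\nu=b=1,\quad d=\Theta=0,\quad c(z)=2g\max\{z-1,0\}.
\]
This is an instance of the example in \cite[Section 6]{Krstic2026}. The function $\Phi(x,\xi)b$ is the indicator of $z>x-\xi$. Hence $f(x,\xi)=\int_{x-\xi}^2c(z)\,dz=g$, and the plant is uniform. Also $N=O(g)$, so Theorem~\ref{thm:gen} and Corollary~\ref{cor:four} differ on this family only by a power of $g$.

In the notation of \cite[Theorem 1]{Krstic2026}, this plant has
\[
 \delta^\star(\lambda,\sigma)\le\frac{a_f\lambda}{2\beta_1\beta_2}
 \le\frac{\lambda\sigma e^{-(\lambda+\sigma)/2}}{4M_CA_PM_T},
 \qquad M_T\ge e^{\bar k}\ge\exp(e^g-1).
\]
For $g\ge1$ we have $M_CA_P\ge1$, so the threshold certified there is at most $\exp(-e^g)$. The same controller in fact works up to $(4\sqrt\pi+o(1))g^{3/4}e^{-2\sqrt g}$. Changing the gain improves this by an asymptotic factor of at most four.

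For $\varepsilon>0$, take $\Lambda=\nu=1$ and $\Theta=0$. Let $b(z)$ be a real eigenfunction of the Sturm--Liouville operator $\varepsilon\partial_z^2-\partial_z$ under the boundary conditions in $z$. Let the constant $-d$ be its eigenvalue, and put $c=gb/\|b\|_H^2$. Then $\Phi(x,\xi)b=b$, and again $f\equiv g$.

The (1D, 1D) pair $u_t=u_x+gv$, $\delta v_t+v_x=u$, with $v(0,t)=0$, has the same characteristic function. It is stabilized at each known $\delta$ by full-state backstepping \cite{CVKB2013}, yet Theorem~\ref{thm:limit} applies to it unchanged. The limitation thus comes from using one static gain on the slow state, and is present even with a one-dimensional fast state.

\section{Concluding Remarks}
For uniform plants with large coupling, most of the conservatism in \cite{Krstic2026} lies in the analysis. A factor of four is due to the choice of gain. The remaining requirement, a ratio of order at most $g^{3/4}e^{-2\sqrt g}$, applies to every static linear feedback of the slow state that works for all smaller ratios.

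Three questions remain open. We have not shown that \eqref{eq:window} is attained around a fixed positive ratio. The algebraic factor in \eqref{eq:gen} is not claimed to be optimal. Finally, Theorem~\ref{thm:limit} does not cover controllers that are dynamic, adaptive, or able to measure the fast state. For those, the identity \eqref{eq:transfer} is no longer available.

\appendix
\section*{Appendix}

\begin{lemma}[Characteristic function and stability]\label{lem:spec}
Let Assumption~\ref{as} hold and $|f|\le a^2$. The function $\chi_\delta(s)$ is entire in $s$, real on $\mathbb R$, and jointly continuous in $(\delta,s)$. For $\Re s\ge0$ we have $|e^{-sx}\phi(x)|\le\cosh ax$, and $e^{-s}\chi_\delta(s)\to1$ as $s\to+\infty$. Each zero of $\chi_\delta$ is a closed-loop eigenvalue. For $\delta>0$, condition \eqref{eq:crit} implies exponential stability.
\end{lemma}

\begin{proof}
The function $\tilde\phi=e^{-sx}\phi$ solves
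\[
 \tilde\phi'(x)=-\int_0^xf(x,\xi)\,e^{-s(x-\xi)-\delta s(\tau(x)-\tau(\xi))}\,\tilde\phi(\xi)\,d\xi,\qquad\tilde\phi(0)=1 .
\]
Successive approximation gives the stated regularity and, for $\Re s\ge0$, the bound $\cosh ax$. For $s>0$ it follows that $|\tilde\phi'|\le a^2\cosh(a)/s$. The limit of $e^{-s}\chi_\delta$ then follows by dominated convergence.

For large $\Re s$, the Laplace transform of the solution with data $(u_0,v_0)$ satisfies
\begin{equation}
 \hat v(x)=\int_0^xe^{-\delta s(\tau(x)-\tau(\xi))}\,\Phi(x,\xi)\,
 \frac{b(\xi,\cdot)\hat u(\xi)+\delta v_0(\xi,\cdot)}{\Lambda(\xi)}\,d\xi .\label{eq:vhat}
\end{equation}
Hence $\hat u'=s\hat u-\FF_{\delta s}\hat u-h_0$, where $h_0$ is the sum of $u_0$ and the pairing of $c$ with the $v_0$-part of \eqref{eq:vhat}. Thus $\hat u=\hat u(0)\phi+u_*$, where $u_*$ is the solution with $u_*(0)=0$. The boundary condition becomes
\[
 \hat u(0)\,\chi_\delta(s)=\int_0^1Ku_*\,d\xi-u_*(1).
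\]
If $\chi_\delta(s)=0$, the same formulas with zero data and $\hat u=\phi$ give an eigenfunction.

If \eqref{eq:crit} holds, these formulas continue the resolvent analytically to $\Re s>0$. That half-plane therefore lies in the resolvent set, since a resolvent is unbounded near the spectrum. By Gronwall's inequality and the boundedness of $\Phi$, the resolvent is bounded on each strip $0<\Re s\le\sigma$. For $\Re s\ge\sigma$ with $\sigma$ large, it is bounded by the Hille--Yosida estimate. By the Gearhart--Pr\"uss theorem \cite{Pruss}, a $C_0$-semigroup on a Hilbert space whose resolvent is bounded on $\Re s>0$ is exponentially stable.
\end{proof}

\end{document}
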